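\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\poly}{poly}

\title{Exact Maximin Optimisation of a Bilinear Function by a
Population-Based Co-Evolutionary Algorithm with Small Mutation Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehre showed that the co-evolutionary algorithm PDCoEA approximates the
maximin optimum of the \textsc{Bilinear} game in polynomial time, provided
that the optimum lies near one corner of the search space. Other positions
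of the optimum, and exact optimisation, were left open.

We resolve both questions for small mutation rates. Let the optimal
strategies have $\beta n$ and $\alpha n$ one-bits, with $\alpha,\beta$
bounded away from $0$ and $1$. Let the population size be
$\lambda\ge C\ln n$ and the mutation probability be $\chi/n$, where
$\chi\le n^{-1/8}\lambda^{-13}$. Then PDCoEA finds the exact optimum in
expected time $O(n\ln n/\chi)$, which is $n^{9/8}\mathrm{polylog}(n)$ for
suitable parameters. The expected time is $(1.255\ldots+o(1))\,n\ln n/\chi$
if, in addition, the initialisation is uniform, $\lambda=\omega(\ln n)$ is
polynomial, and $(\alpha,\beta)$ is bounded away from $(1/2,1/2)$. Any fixed
accuracy is reached in expected time $O(n)$ with suitable constants $\lambda$
and $\chi$. Finally, for Lehre's own instances, parameters and target, we
replace his bound $O(\lambda^3n)$ by $\Theta(\lambda n)$ with high
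probability.
\end{abstract}

\section{Introduction}

In adversarial optimisation, a solution is only as good as its performance
against an opponent. Competitive co-evolutionary algorithms (CoEAs) evolve
solutions and opponents side by side, using nothing but payoff queries
\cite{popovici}. When the game is intransitive, the two populations may chase
each other in circles. Runtime analysis should tell us whether such circling
prevents optimisation, and how much time it costs.

Lehre \cite{lehre} began the runtime analysis of population-based competitive
CoEAs. He introduced the Pairwise Dominance CoEA (PDCoEA) and the game
\textsc{Bilinear} on bitstrings of length $n$, whose optimal pairs have
$\beta n$ and $\alpha n$ one-bits. His main result assumes a small constant
mutation rate $\chi$ and a polynomial population size $\lambda\ge2000\ln n$.
For $\alpha-\eps\ge4/5$ and $\beta<\eps$, it yields an $\eps$-approximation
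in time $O(r\lambda^3n)$ with probability $1-(1+o(1))/r$. On these instances
the populations arrive before they complete a single turn around the optimum.
Lehre points out that his analysis covers neither general $\alpha,\beta$ nor
$\eps=0$. He reports that, in experiments, the algorithm with suitable
parameters succeeds in those cases too.

Later runtime results for \textsc{Bilinear} concern other algorithms. Hevia
Fajardo, Lehre and Lin \cite{rlspd} proved that the single-pair algorithm
RLS-PD solves a slightly perturbed game in expected time $O(n^{3/2})$ when
$\alpha,\beta=1/2\pm O(n^{-1/2})$, and Lehre and Lin \cite{tail} added
exponential tail bounds. Hevia Fajardo and Lehre studied a $(1,\lambda)$ CoEA
on a lattice version of the game \cite{aggregation}. They also obtained
polynomial expected runtimes on \textsc{Bilinear} for algorithms equipped
with an archive or a diversity mechanism \cite{ranking}. PDCoEA itself has
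since been analysed on the \textsc{Diagonal} game \cite{diagonal}. To our
knowledge, the two questions about PDCoEA on \textsc{Bilinear} have remained
open.

We answer both for small mutation rates, without changing the algorithm or
the game. Section~\ref{sec:alg} recalls the setting and computes the
selection probabilities. Section~\ref{sec:div} shows that selection removes
all diversity from any pair of populations in $\poly(\lambda)$ expected
generations. Section~\ref{sec:main} contains the main result,
Theorem~\ref{thm:main}. It applies whenever $\alpha,\beta$ are bounded away
from $0$ and $1$ and $\alpha n,\beta n$ are integers. For $\lambda\ge C\ln n$
and $\chi\le n^{-1/8}\lambda^{-13}$, it gives expected time $O(n\ln n/\chi)$
to the exact optimum, with a matching lower bound away from the central
instance. It also gives linear expected time for any fixed accuracy, with
suitable constant parameters. The theorem does not cover constant $\chi$
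together with growing $\lambda$. In that regime, Section~\ref{sec:const}
treats the instances and the target of \cite{lehre}, and determines the
runtime to be $\Theta(\lambda n)$. A standard fixation estimate is proved in
the appendix.

Several ideas are borrowed. Observing a population only when it is
monomorphic is the usual approach to rare mutations \cite{fudenberg,paixao}.
Our distance function is a perturbation of the duality gap, which is known to
decay exponentially under best-response dynamics \cite{sorin}. Logarithmic
potentials with correction terms are standard for near-critical random walks
\cite{menshikov}, and lattice walks that revolve around the origin are
studied in \cite{bosi,rlspd}. The main new ingredients are
Lemma~\ref{lem:takeover} on the loss of diversity, and
Lemmas~\ref{lem:poly} and~\ref{lem:H} on mutants that are alive at the same
time. Such mutants disturb the speeds of both populations, but the first
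three orders of the disturbance cancel over a full turn. This cancellation is
what admits mutation rates close to $n^{-1/8}$.

\subsection{Preliminaries}

We write $\|x\|$ for the number of one-bits of $x$. The \emph{share} of a set
in a population is the fraction of the individuals that belong to it. Besides
Chernoff and Hoeffding bounds, we use additive drift \cite{heyao} in the
following form. Let $(X_t)$ be a bounded adapted process, $N$ a stopping
time, and $d>0$. If the conditional expectation of $X_t-X_{t+1}$ is at least
$d$ whenever $t<N$, then $\E N\le\E[X_0-X_N]/d$. If it is at most $d$ and
$\E N<\infty$, then $\E N\ge\E[X_0-X_N]/d$.

\section{PDCoEA and the \textsc{Bilinear} Problem}\label{sec:alg}

The payoff function of \textsc{Bilinear} is
$g(x,y)=\|y\|(\|x\|-\beta n)-\alpha n\|x\|$ for $x,y\in\{0,1\}^n$. PDCoEA
\cite{lehre} keeps a population $P_t$ of $\lambda$ \emph{predators} and a
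population $Q_t$ of $\lambda$ \emph{prey}. It builds generation $t+1$ from
$\lambda$ independent \emph{interactions}, each consisting of three steps.
\begin{enumerate}
\item Draw $x_1,x_2$ from $P_t$ and $y_1,y_2$ from $Q_t$, independently and
uniformly.
\item Select $(x_1,y_1)$ if $g(x_1,y_2)\ge g(x_1,y_1)\ge g(x_2,y_1)$, and
$(x_2,y_2)$ otherwise.
\item Copy the selected pair, flip each bit of the copies independently with
probability $\chi/n$, and add the results to $P_{t+1}$ and $Q_{t+1}$.
\end{enumerate}

We call $u=\|x\|-\beta n$ and $v=\|y\|-\alpha n$ the \emph{values} of a
predator and a prey, and we call an individual positive or negative according
to its value. Since $g=uv-\alpha\beta n^2$, the first pair is selected if and
only if
\begin{equation}\label{eq:dom}
u_1(v_2-v_1)\ge0\quad\text{and}\quad v_1(u_1-u_2)\ge0 .
\end{equation}
The two multisets of values form a Markov chain, and we call them the
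\emph{state}.

\begin{definition}[Runtime]
For $\eps\ge0$, let $T_\eps:=\lambda t$, where $t$ is the first generation
that contains a predator with $|u|\le\eps n$ and a prey with $|v|\le\eps n$.
\end{definition}

Thus $T_0$ counts the interactions until the exact optimum $u=v=0$ is found.

Condition \eqref{eq:dom} is invariant under the \emph{rotation}
$(u,v)\mapsto(-v,u)$. On bitstrings, this map complements the prey and swaps
the two populations. It turns PDCoEA on the instance $(\alpha,\beta)$ into
PDCoEA on $(\beta,1-\alpha)$.

\subsection{Selection probabilities}

For $\sigma\in\{-1,0,1\}$ and two independent uniform prey, put
\[
d^{\pm}(\sigma):=\Pr\bigl(\sigma(v_2-v_1)\ge0\ \text{and}\ \pm v_1\ge0\bigr).
\]

\begin{lemma}\label{lem:sel}
Let $U$ be the set of predators whose value is at least some threshold, and
let $F\in(0,1)$ be its share. The selected predator lies in $U$ with
probability
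\[
F'=F+sF(1-F),\qquad s:=\E[d^+(\sgn u)\mid U]-\E[d^-(\sgn u)\mid U^c],
\]
where $u$ is the value of a uniform predator. Moreover:
\begin{enumerate}
\item[(a)] $d^+(\sigma)\ge d^+(1)$ and $d^-(\sigma)\ge d^-(-1)$ for all
$\sigma$;
\item[(b)] if no prey is negative, then $s\ge0$;
\item[(c)] if the non-positive prey have share $\theta$, then
$s\ge1/2-2\theta$;
\item[(d)] if all prey have the same value $v$, then $s=\sgn v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the predators, \eqref{eq:dom} holds with probability $d^+(\sgn u_1)$ if
$u_1>u_2$, and with probability $d^-(\sgn u_1)$ if $u_1<u_2$. Hence
\[
F'=F^2+F(1-F)\bigl(\E[d^+\mid U]+1-\E[d^-\mid U^c]\bigr).
\]
For (a), clearly $d^+(0)\ge d^+(1)$, and
$d^+(-1)\ge\Pr(0\le v_2\le v_1)=d^+(1)$. The case of $d^-$ is symmetric. With
$\theta$ as in (c), we always have $d^-\le\theta$ and $d^+\ge1/2-\theta$,
which gives (c). In case (b), $v_1=v_2$ has probability at least $\theta^2$,
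so $d^+\ge(1+\theta^2)/2\ge\theta$. Statement (d) is immediate.
\end{proof}

So positive prey push the predators up. By rotation, the lemma also describes
how positive predators push the prey down, how negative prey push the
predators down, and how negative predators push the prey up.

If $F\ge1/2$, $s\ge1/2$ and $\chi\le1/25$, then an offspring meets the
threshold with probability at least $\frac58(1-\chi)\ge\frac35$. In that case
Hoeffding's inequality gives
\begin{equation}\label{eq:major}
\Pr(\text{the share of $U$ in the next generation is below }1/2)
\le e^{-\lambda/50}.
\end{equation}

Now suppose that there is no mutation, all prey have one positive value, and
the predators have two values. By (d), the number of predators with the
larger value evolves as
\begin{equation}\label{eq:chain}
N_{t+1}\sim\Bin\bigl(\lambda,\,1-(1-N_t/\lambda)^2\bigr).
\end{equation}
Let $\rho_\lambda$ be the probability that this chain reaches $\lambda$ from
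$N_0=1$. By Lemma~\ref{lem:fix} in the appendix, $\rho_\lambda$ tends to
$\rho=0.7968\ldots$, the positive root of $1-\rho=e^{-2\rho}$.

\section{Loss of Diversity under Selection}\label{sec:div}

A state is \emph{monomorphic} if each population has a single value. In an
intransitive game, selection might conceivably sustain a mixed state for a
time exponential in $\lambda$. The next lemma rules this out. Its third case
uses the product of shares familiar from replicator dynamics \cite{sigmund}.

\begin{lemma}\label{lem:takeover}
Without mutation, the expected number of generations until the state is
monomorphic is at most $8\lambda^9$, from any initial state.
\end{lemma}
\begin{proof}
No new values appear, and fewer than $2\lambda$ values can disappear. It
suffices to show that a state which is not monomorphic loses a value within
$4\lambda^8$ expected generations. Each case below persists until a value is
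lost. Primes denote selection probabilities, and the subscript ``new'' refers
to the next generation.

Case 1: some population does not have both positive and negative members.
Since a population with a single value is of this kind, we can choose such a
population whose opponent has at least two values. After rotating, no prey is
negative and the predators have at least two values. Let $N=\lambda F$
predators have the largest value. Lemma~\ref{lem:sel}(b) gives $F'\ge F$, so
\[
\E N_{\rm new}^2=\lambda F'+\lambda(\lambda-1)F'^2
\ge N^2+\lambda F(1-F)\ge N^2+\tfrac12 .
\]
By additive drift, a value is lost within $2\lambda^2$ expected generations.

Case 2: both populations have members of both signs, and one of them, say the
predators, has at least three values. Let $F_1$, $F_3$ and $F_2$ be the
shares of the largest value, the smallest value and the remaining values. Put
$N_i=\lambda F_i$ and $s_0=d^+(1)-d^-(-1)$. Lemma~\ref{lem:sel}(a) gives
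\[
F_1'\le F_1\bigl(1+s_0(1-F_1)\bigr),\qquad
F_3'\le F_3\bigl(1-s_0(1-F_3)\bigr).
\]
Adding these inequalities yields $F_2'\ge F_2(1+s_0(F_3-F_1))$. Multiplying
them yields $F_1'F_3'\le F_1F_3(1+s_0(F_3-F_1))$. Therefore
$F_2'/(F_1'F_3')\ge F_2/(F_1F_3)$.

Let $\eta=1/(2\lambda^2)$ and
$W=N_2/((N_1+\eta)(N_3+\eta))\le4\lambda^5$. Write the new $N_2$ as a sum of
$\lambda$ indicators. Given that one of them equals $1$, apply Jensen's
inequality for the convex function $1/(xy)$ to the other $\lambda-1$
offspring. Since $F_i'\ge F_i^2\ge2\eta$, we obtain
\begin{align*}
\E W_{\rm new}
&\ge\frac{\lambda F_2'}{((\lambda-1)F_1'+\eta)((\lambda-1)F_3'+\eta)}
\ge\frac{\lambda F_2'}{(\lambda-\frac12)^2F_1'F_3'}\\
&\ge\Bigl(1+\frac1\lambda\Bigr)\frac{N_2}{N_1N_3}\ge W+\lambda^{-3}.
\end{align*}
Additive drift gives the bound $4\lambda^8$.

Case 3: each population has exactly one positive and one negative value. Let
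$p$ and $q$ be the shares of positive predators and positive prey. Here
$s=q^2-(1-q)^2$, so Lemma~\ref{lem:sel} and its rotation give
\[
p'=p+(2q-1)p(1-p),\qquad q'=q+(1-2p)q(1-q).
\]
With $c=(2q-1)(1-2p)$, it follows that $p'(1-p')\le(1+c)p(1-p)$ and
$q'(1-q')\le(1-c)q(1-q)$. Let $W=\sqrt{p(1-p)q(1-q)}$. The Cauchy--Schwarz
inequality, which needs no independence between the populations, gives
\[
\E W_{\rm new}\le(1-1/\lambda)\sqrt{p'(1-p')q'(1-q')}\le(1-1/\lambda)W .
\]
Until a value is lost, $1/(2\lambda)\le W\le1/4$. Additive drift gives the
bound $\lambda^2/2$.
\end{proof}

\section{Runtime for Small Mutation Rates}\label{sec:main}

Fix $\kappa\in(0,1/4)$. Throughout this section, $\eps\in[0,1/2]$,
$\alpha,\beta\in[\kappa,1-\kappa]$, and $\alpha n,\beta n$ are integers. Put
\begin{equation}\label{eq:par}
\ell:=\ln\min\{1/\eps,n\},\qquad
\hat\eps:=\max\{\eps,n^{-1/2}\},\qquad
\gamma:=\frac1\lambda+\frac1{\sqrt n},
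\end{equation}
where $1/0=\infty$. We assume that
\begin{equation}\label{eq:ass}
n\ge C,\qquad\lambda\ge C\ell,\qquad0<\chi\le\hat\eps^{1/4}\lambda^{-13}.
\end{equation}
Implied constants depend only on $\kappa$. The constant $C=C(\kappa)$ is
chosen last, and it makes $\gamma$ and $\gamma\ell$ as small as needed. With
$\mu:=\lambda\chi$, $\tau:=\lambda^{10}$ and
$\delta:=\hat\eps^{1/4}/\lambda$, the assumptions and $e^{-\ell}\le\hat\eps$
imply
\begin{equation}\label{eq:small}
10\mu\tau\le\delta\le\gamma,\qquad
\tau e^{-\lambda/50}\le\delta^4\le\gamma\hat\eps,\qquad
\rho_\lambda\ge1/2 .
\end{equation}

The populations circle clockwise around the optimum in the $(u,v)$-plane. A
population moving inwards has slightly more useful bits to flip than it would
have at the optimum, and one moving outwards has slightly fewer. We will show
that a corrected logarithm of the distance to the optimum therefore decreases
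at an almost constant rate.

\subsection{Progress during a round}

A \emph{round} starts in a monomorphic generation and ends in the next
monomorphic generation. We identify its first and last states with points
$z,z'\in\mathbb Z^2$. Let $D\ge1$ be its length, and let $K$ be the total
number of bits flipped during it. Every predator--prey pair that occurs in
the round is within $\ell_1$-distance $K$ of $z$.

\begin{lemma}\label{lem:round}
From any state, the numbers $D^*$ of generations and $K^*$ of flips until the
state is monomorphic satisfy $\E D^*\le4\tau$ and $\E\delta^{-K^*}\le5$.
Every round satisfies $\E D\le1+8\mu\tau$, and
$\Pr(K\ge k)=O(\mu\delta^{k-1})$ for all $k\ge1$.
\end{lemma}
\begin{proof}
A binomial variable $X$ satisfies
$\E[\delta^{-X};X\ge1]\le e^{\E X/\delta}-1$. For the number $X$ of flips in
a block of $\tau$ generations, $\E X=2\mu\tau$, so this bound is at most
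$e^{1/5}-1<1/4$. Given $X=0$, the block reaches a monomorphic state with
probability at least $1/2$, by Lemma~\ref{lem:takeover} and Markov's
inequality. Each block thus succeeds with probability at least $1/4$, and
$\E D^*\le4\tau$.

Let $M_i$ be the maximum of $\E\delta^{-K^*}$ over initial states when only
flips in the first $i$ blocks are counted. Splitting according to whether the
first block succeeds gives $M_{i+1}\le\frac54+(\frac12+\frac14)M_i$. As
$M_0=1$, all $M_i$ are at most $5$, and monotone convergence gives
$\E\delta^{-K^*}\le5$.

A round ends at once unless its first generation has a flip, which has
probability at most $2\mu$. Hence $\E D\le1+8\mu\tau$ and
$\E[\delta^{-K};K\ge1]\le5(e^{2\mu/\delta}-1)=O(\mu/\delta)$. Markov's
inequality completes the proof.
\end{proof}

Partition $\mathbb Z^2\setminus\{0\}$ into quadrants $\cR_1,\dots,\cR_4$,
with indices taken modulo $4$. The quadrant $\cR_j$ is given by $a\ge1$ and
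$b\ge0$ in the following local coordinates.
\[
\begin{array}{c|cccc}
j&1&2&3&4\\\hline
(a,b)&(u,v)&(-v,u)&(-u,-v)&(v,-u)\\
r_j&1-\beta&\alpha&\beta&1-\alpha
\end{array}
\]
By rotation, we may regard $a$ as the value of the predators and $b$ as the
value of the prey. At a state $z\in\cR_j$, the fractions of bits whose flip
increases $a$, respectively decreases $b$, are
\[
p=r_j-a/n,\qquad q=r_{j+1}+b/n .
\]
We write $m=\min\{a,b\}$. For a function $f$, let $\Delta f=f(z')-f(z)$, and
let $\osc f$ be the maximum of $|\Delta f|$ over $\|z'-z\|_1\le4$. Define
\begin{align*}
\cL f&:=\E[\Delta f;\,K\le4]/(\mu\rho_\lambda),\\
\cL_{p,q}f&:=p\,\mathbf 1_{b\ge1}\bigl(f(a+1,b)-f(a,b)\bigr)
+q\bigl(f(a,b-1)-f(a,b)\bigr),
\end{align*}
and $\cL_0:=\cL_{r_j,r_{j+1}}$.

\begin{lemma}\label{lem:one}
At every monomorphic state $z\ne0$, we have
$\cL f=\cL_{p,q}f+O(\gamma\osc f)$.
\end{lemma}
\begin{proof}
With probability $\mu p(1-\chi/n)^{2\lambda n-1}=\mu p+O(\mu\delta)$, the
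first generation has exactly one flip and this flip increases $a$. The three
other kinds of flip are analogous, with $1-p$, $q$ and $1-q$ in place of $p$.
Couple the rest of the round with the process without mutation. The two agree
unless $K\ge2$, which has probability $O(\mu\delta)$.

Without further mutation, Lemma~\ref{lem:sel}(d) applies. A mutant with
smaller $b$ takes over with probability $\rho_\lambda$, and so does a mutant
with larger $a$ if $b\ge1$. The opposite mutants take over with probability
at most $\delta^4$, by Lemma~\ref{lem:fix} applied to the $\lambda-1$
non-mutants. If $b=0$, the number of mutants with a changed $a$ is a
martingale, so they take over with probability $1/\lambda$.
\end{proof}

The error $O(\gamma)$ is too large for exact optimisation. Away from the axes
we need a finer expansion, but only its form matters.

\begin{lemma}\label{lem:poly}
There is a polynomial $S$ of degree at most $3$, whose coefficients of degree
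$d$ are $O(\delta^{\max\{d,1\}})$, with the following property. For
$G(p,q):=p(1+S(p,q))$, in every quadrant and whenever $m\ge5$,
\[
\cL a=G(p,q)+O(\delta^4+1/n),\qquad
\cL b=-G(q,p)+O(\delta^4+1/n).
\]
\end{lemma}
\begin{proof}
Give the individuals \emph{scores}, namely the increase of $a$ for a predator
and the decrease of $b$ for a prey, both relative to $z$. Before the fifth
flip, all values are positive. By \eqref{eq:dom}, the first pair is then
selected if and only if each of its two scores is at least the corresponding
score of the second pair.

For $(p,q)\in[0,1]^2$, consider an auxiliary process on scores that always
uses this selection rule. Each offspring receives $\Bin(n,\chi/n)$ flips.
Each flip independently adds $1$ to the score, with probability $p$ for
predators and $q$ for prey, and subtracts $1$ otherwise. This selection rule
is \eqref{eq:dom} for positive values. So \eqref{eq:major} and
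Lemmas~\ref{lem:takeover} and~\ref{lem:round}, which use only \eqref{eq:dom}
and the numbers of flips, remain valid. Let $X$ be the predators' score at
the end of a round, and put $\Phi(p,q)=\E[X;K\le4]$. By symmetry, the
corresponding quantity for the prey is $\Phi(q,p)$.

A \emph{history} of a round lists the sampled parents, the numbers of flips
and the signs of the flips. A history with $k$ flips has probability
\[
w\,p^{k_1}(1-p)^{k_2}q^{k_3}(1-q)^{k_4},\qquad k_1+k_2+k_3+k_4=k,
\]
where $w$ does not depend on $(p,q)$. Taking $p=q=1/2$ shows that, for each
$k\in\{1,\dots,4\}$, these factors $w$ sum to $O(\mu\delta^{k-1})$.

In PDCoEA, reveal the flips of each offspring in random order. A history with
$k\le4$ then has the same factor $w$, and each of its $k$ other factors
changes by an additive $O(1/n)$. Thus
\[
\mu\rho_\lambda\cL a=\Phi(p,q)+O(\mu/n),\qquad
\mu\rho_\lambda\cL b=-\Phi(q,p)+O(\mu/n).
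\]
The same description shows that $\Phi$ is a polynomial of degree at most $4$,
whose coefficients of degree $d\ge1$ are $O(\mu\delta^{d-1})$. As in
Lemma~\ref{lem:one}, the histories with one flip contribute $c_+p-c_-(1-p)$,
where $c_+=\mu\rho_\lambda+O(\mu\delta)$ and $c_-=O(\mu\delta)$. So the
coefficient of $p$ in $\Phi$ is $\mu\rho_\lambda(1+O(\delta))$. We may
therefore define $S$ by
\[
\Phi(p,q)-\Phi(0,q)=\mu\rho_\lambda\,p\,(1+S(p,q)).
\]

It remains to bound $\Phi(0,q)$. If $p=0$, no predator has a positive score,
so $X\ne0$ requires the share of predators with score $0$ to fall below
$1/2$. When $K\le4$, this cannot happen in the first generation. The expected
number of further generations is at most $8\mu\tau$. By
Lemma~\ref{lem:sel}(c), \eqref{eq:major} and \eqref{eq:small}, we get
$|\Phi(0,q)|\le32\mu\tau e^{-\lambda/50}=O(\mu\delta^4)$.
\end{proof}

\subsection{A distance function}

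For positive weights $w_1,\dots,w_4$, let
\[
H(u,v):=\max\{w_2u,-w_4u\}+\max\{w_1v,-w_3v\}.
\]
On $\cR_j$ this equals $w_{j+1}a+w_jb$. For $w_j=r_j$, the function $nH$ is
the duality gap $\max_{x'}g(x',y)-\min_{y'}g(x,y')$. We adjust the weights to
the true speeds. Each of the four quadrants prescribes one ratio of weights,
but only three ratios can be chosen freely. The next lemma shows that the
fourth is then correct up to $O(\delta^4)$.

\begin{lemma}\label{lem:H}
There are weights $w_j=r_j+O(\delta)$ such that, whenever $m\ge5$,
\[
\cL H=-H/n+O(\delta H/n+\delta^4+1/n).
\]
\end{lemma}
\begin{proof}
Let $A(p,q)=\ln(1+S(p,q))-\ln(1+S(q,p))$. On $[0,1]^2$ we have
$\ln(1+S)=S-S^2/2+S^3/3+O(\delta^4)$, and the monomials of degree at least
$4$ on the right have coefficients $O(\delta^4)$. Up to $O(\delta^4)$, the
function $A$ is therefore an antisymmetric polynomial of degree at most $3$.
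Such a polynomial is a linear combination of
\[
p-q,\qquad p^2-q^2,\qquad p^3-q^3,\qquad p^2q-pq^2 .
\]
Sum each of these over the four points $(r_j,r_{j+1})$. The first three sums
telescope. The fourth is
\[
\sum_jr_j^2(r_{j+1}-r_{j-1})
=(r_1-r_3)(r_2-r_4)\bigl((r_1+r_3)-(r_2+r_4)\bigr)=0,
\]
because $r_1+r_3=r_2+r_4=1$. Hence
\begin{equation}\label{eq:cancel}
\prod_{j=1}^4\frac{G(r_j,r_{j+1})}{G(r_{j+1},r_j)}
=\exp\Bigl(\sum_{j=1}^4A(r_j,r_{j+1})\Bigr)=1+O(\delta^4).
\end{equation}

Put $w_1=r_1$, and define $w_2,w_3,w_4$ by
$w_{j+1}G(r_j,r_{j+1})=w_jG(r_{j+1},r_j)$ for $j=1,2,3$. Then
$w_j=r_j+O(\delta)$. By \eqref{eq:cancel}, the equation for $j=4$ holds up to
$O(\delta^4)$. The gradient of $G(p,q)-p$ is $O(\delta)$ on $[0,1]^2$, so
\[
w_{j+1}G(p,q)-w_jG(q,p)=-\frac{w_{j+1}a+w_jb}{n}+O(\delta H/n+\delta^4).
\]
The claim now follows from Lemma~\ref{lem:poly}.
\end{proof}

We fix these weights. They lie in $[\kappa/2,1]$, so $H$ is $1$-Lipschitz for
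the $\ell_1$-norm, and $\frac\kappa2\|z\|_1\le H(z)\le\|z\|_1\le2n$ at every
monomorphic state. Since $p-r_j$ and $q-r_{j+1}$ are $O(H/n)$,
Lemma~\ref{lem:one} gives
\begin{equation}\label{eq:L0}
\cL f=\cL_0f+O\bigl((\gamma+H/n)\osc f\bigr).
\end{equation}

\subsection{A potential with almost constant drift}

The distance $H$ grows by a constant each time the populations leave an axis.
At distances well below $\sqrt n$, this outweighs the contraction in
Lemma~\ref{lem:H}. On average over a turn, the concavity of $\ln H$
compensates for the growth. We add correction terms so that it does so at
every point.

Let $C_0\ge5$ be a constant to be chosen, and fix $h_0$ with
$\max\{C_0,\kappa\eps n/4\}\le h_0\le n$. Define the error terms
\[
\xi(h):=\frac\gamma h+\frac1{h^2}+\frac1n,\qquad
\cE(h):=\frac\gamma n+\frac\gamma{h^2}+\frac1{h^3}.
\]
For $h\ge h_0$ we have $1/(nh)\le h^{-3}+n^{-3/2}$, $\eps/h=O(1/n)$ and
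$1/(h\sqrt n)\le1/n+h^{-2}$. With \eqref{eq:small}, this gives
\begin{equation}\label{eq:err}
\xi(h)/h+\delta^4/h=O(\cE(h)).
\end{equation}
When the argument of $\xi$ or $\cE$ is omitted, it is $H=H(z)$.

Call $\psi\in C^2[h_0,3n]$ \emph{admissible} if $|\psi(h)|\le2$,
$|\psi'(h)|\le1/h$ and $|\psi''(h)|\le1/h^2$. For such $\psi$, put
$f(h)=\int_{h_0}^h\psi(x)\,dx/x$ and
\[
V_\psi:=f(H)+f'(H)\phi,\qquad
\phi:=\frac{r_j+r_{j+1}}2\cdot\frac{w_{j+1}a}H-\frac{r_j}2-r_{j+1}
\quad\text{on }\cR_j .
\]
Finally, let $\Gamma_j:=r_jr_{j+1}(r_j+r_{j+1})/2\ge\kappa^3$.

\begin{lemma}\label{lem:V}
Uniformly over admissible $\psi$, at every state in $\cR_j$ with $H\ge2h_0$,
\[
\cL V_\psi=-\frac{\psi(H)}n+\Gamma_j\frac{\psi'(H)}H+O(\cE+2^{-m}\xi).
\]
\end{lemma}
\begin{proof}
The function $\phi$ is bounded, and $f^{(k)}(h)=O(h^{-k})$ for $k=1,2,3$. For
bounded steps within $\cR_j$, the ratio $\theta=w_{j+1}a/H$ satisfies
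\[
\Delta\theta=(w_{j+1}\Delta a-\theta\Delta H)/H+O(H^{-2}).
\]
If $b\ge1$, both steps of $\cL_0$ stay in $\cR_j$, and so
\begin{equation}\label{eq:bulk}
\cL_0H=r_jw_{j+1}-r_{j+1}w_j=O(\delta),\qquad
\cL_0\phi=\frac{\Gamma_j}H+O\Bigl(\frac\delta H+\frac1{H^2}\Bigr).
\end{equation}

Case 1: $m\ge5$. Steps of length at most $4$ stay in $\cR_j$. Taylor's
theorem gives $\Delta V_\psi=f'(H)\Delta H+W+O(H^{-3})$, where
\[
W=\tfrac12f''(H)(\Delta H)^2+f'(H)\Delta\phi+f''(H)\phi(z)\Delta H
=O(H^{-2}).
\]
By Lemma~\ref{lem:H} and \eqref{eq:err}, $f'(H)\cL H=-\psi(H)/n+O(\cE)$. Now
apply \eqref{eq:L0} to $W$, viewed as a function of $z'$. We have
$\frac12(r_jw_{j+1}^2+r_{j+1}w_j^2)=\Gamma_j+O(\delta)$, so \eqref{eq:bulk}
and \eqref{eq:err} give
\[
\cL W=\Gamma_j\bigl(f''(H)+f'(H)/H\bigr)+O(\cE)
=\Gamma_j\psi'(H)/H+O(\cE).
\]

Case 2: $m\le4$. The two main terms in the statement are $O(\xi)$, so it
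suffices to prove $\cL V_\psi=O(\xi)$. For steps of length at most $4$,
$\Delta V_\psi=f'(H)\Delta(H+\phi)+O(H^{-2})$. By \eqref{eq:L0},
\[
\cL V_\psi=f'(H)\,\cL_0(H+\phi)+O(\xi).
\]
It remains to show that $\cL_0(H+\phi)=O(\delta+1/H)$. For $b\ge1$, this
follows from \eqref{eq:bulk}. For $b=0$, the only step of $\cL_0$ leads to
the point with coordinates $(1,a)$ in $\cR_{j+1}$. It increases $H$ by
$w_{j+2}=r_{j+2}+O(\delta)$. It changes $\phi$ from $-r_{j+1}/2$ to
$-r_{j+1}/2-r_{j+2}+O(1/H)$. These two changes cancel up to $O(\delta+1/H)$.
\end{proof}

A second function absorbs the error near the axes. Put
\[
\zeta(k):=\sgn(k)(1-2^{-|k|}),\qquad
\Theta:=\bigl(u\zeta(v)-v\zeta(u)\bigr)/H .
\]

\begin{lemma}\label{lem:saw}
If $H\ge2h_0$, then $\cL(\xi\Theta)\le-\frac\kappa{16}2^{-m}\xi+O(\cE)$.
\end{lemma}
\begin{proof}
The function $\Theta$ is bounded. Its numerator is invariant under rotation,
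so it equals $a\zeta(b)-b\zeta(a)$. For steps of length at most $4$,
\[
\Delta\Theta=\bigl(a\,\Delta\zeta(b)-b\,\Delta\zeta(a)\bigr)/H+O(1/H).
\]
Hence $\osc\Theta=O(2^{-m}+1/H)$, and
\[
\cL_{p,q}\Theta\le-\frac{pb2^{-a}+qa2^{-b}}{2H}+O(1/H)
\le-\frac\kappa82^{-m}+O(1/H).
\]
For the last step, note that $\max\{a,b\}\ge H/2$. If $m=b$, use
$q\ge\kappa$. If $m=a\le\kappa n/2$, use $p\ge\kappa/2$. If $m>\kappa n/2$,
then $2^{-m}=O(1/H)$.

As $\gamma$ is small, Lemma~\ref{lem:one} gives
$\cL\Theta\le-\frac\kappa{16}2^{-m}+O(1/H)$. Finally,
$\Delta(\xi\Theta)=\xi\Delta\Theta+O(\xi/H)$, and \eqref{eq:err} applies.
\end{proof}

\begin{lemma}\label{lem:drift}
For a sufficiently large constant $C_0$, there are functions $V^+$ and $V^-$
that vanish where $H\le h_0$ and elsewhere satisfy
\begin{equation}\label{eq:size}
V^\pm=(1+O(\gamma\ell))\ln(H/h_0)+O(1),
\end{equation}
such that every round from a state with $H\ge2h_0$ has
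\[
\E[-\Delta V^+]\ge(1-O(\gamma))\frac{\mu\rho_\lambda}n,\qquad
\E[-\Delta V^-]\le(1+O(\gamma))\frac{\mu\rho_\lambda}n .
\]
These bounds remain true if $z'$ is replaced by $0$ on an event on which
$K\ge H/2$.
\end{lemma}
\begin{proof}
For constants $C_1,C_2\ge1$, define
\[
\psi_\pm(h):=1\pm C_2\bigl(\gamma\ln(3n/h)+1/h\bigr),\qquad
V^\pm:=V_{\psi_\pm}\pm C_1\xi\Theta\quad\text{where }H>h_0 .
\]
We have $\ln(3n/h_0)=O(\ell)$. So for any $C_2$, the functions $\psi_\pm$ are
admissible once $C_0$ and $C$ are large enough. Integration gives
\eqref{eq:size}.

We claim that $|\Delta V^\pm|=O(C_1K^2/H)$, with an implied constant
independent of $C_2$. If $1\le K<H/2$, then $H(z')>H/2\ge h_0$. In this case
$f(H)$ changes by $O(K/H)$, and the other terms of $V^\pm$ are $O(C_1/H)$ at
both points. If $K\ge H/2$, then $V^\pm(z)$ and $V^\pm(z')$ are both
$O(C_1+\ln(H+K))=O(C_1K^2/H)$, whether or not $z'$ is replaced by $0$. This
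proves the claim. By Lemma~\ref{lem:round} and \eqref{eq:err}, the rounds
with $K\ge5$ contribute $O(C_1\mu\delta^4/H)=O(C_1\mu\cE)$ to the drift.

Choose $C_1$ so large that the negative term of Lemma~\ref{lem:saw},
multiplied by $C_1$, dominates the error $O(2^{-m}\xi)$ of
Lemma~\ref{lem:V}. Since $\psi_-\le1\le\psi_+$, we obtain
\[
\pm\Bigl(\frac{\E\Delta V^\pm}{\mu\rho_\lambda}+\frac1n\Bigr)
\le-C_2\kappa^3\Bigl(\frac\gamma{H^2}+\frac1{H^3}\Bigr)+O(C_1\cE).
\]
The implied constant does not depend on $C_2$. For a large enough $C_2$, the
right-hand side is therefore at most $O(\gamma/n)$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
For every $\kappa\in(0,1/4)$ there is a constant $C$ such that the following
holds. Let $\alpha,\beta\in[\kappa,1-\kappa]$ with
$\alpha n,\beta n\in\mathbb N$, let $\eps\in[0,1/2]$, and define
$\ell,\hat\eps,\gamma$ by \eqref{eq:par}. Assume that $n\ge C$,
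$\lambda\ge C\ell$ and $0<\chi\le\hat\eps^{1/4}\lambda^{-13}$.
\begin{enumerate}
\item[1)] From any initial populations, PDCoEA on \textsc{Bilinear} satisfies
\[
\E T_\eps\le\frac n{\rho_\lambda\chi}\bigl(\ell+O(1+\gamma\ell^2)\bigr)
=O(n\ell/\chi).
\]
If $B$ denotes this bound, then $\Pr(T_\eps>2rB)\le2^{-r}$ for all
$r\in\mathbb N$.
\item[2)] If the initial individuals are uniformly random,
$\lambda\le e^{\sqrt n}$, and
$\max\{|\alpha-\frac12|,|\beta-\frac12|\}\ge\kappa$, then
\[
\E T_\eps\ge\frac n{\rho_\lambda\chi}\bigl(\ell-O(1+\gamma\ell^2)\bigr).
\]
\end{enumerate}
The implied constants depend only on $\kappa$.
\end{theorem}
\begin{proof}
\underline{Upper bound}: Take $h_0=\max\{C_0,\kappa\eps n/4\}$. By
Lemma~\ref{lem:round}, a monomorphic state is reached within
$4\lambda\tau\le1/\chi$ expected interactions. After that, each round costs
at most $\lambda(1+\delta)$ expected interactions, given its start. By
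\eqref{eq:size}, $V^+=O(1)$ where $H<2h_0$. So Lemma~\ref{lem:drift} and
additive drift bound the expected number of interactions from $z$ to a
monomorphic state with $H<2h_0$ by
\begin{equation}\label{eq:return}
(1+O(\gamma))\frac n{\rho_\lambda\chi}\bigl(V^+(z)+O(1)\bigr).
\end{equation}
Since $\ln(H/h_0)\le\ell+O(1)$, this is within the claimed bound. If
$h_0=\kappa\eps n/4$, then $H<2h_0$ implies $\|z\|_1\le\eps n$, and we are
done.

Otherwise $h_0=C_0$, and we have reached a point $z$ with $\|z\|_1=O(1)$. We
show that $O(n/\chi)$ further expected interactions suffice to find the exact
optimum. Suppose that $z=(a,b)\in\cR_j$. Decreasing the second local
coordinate $b+1$ times leads to $(1,a)\in\cR_{j+1}$. Decreasing the new
second coordinate $a$ times leads to $(1,0)$. There, a generation whose only
flip decreases the first coordinate contains an optimal pair. By the proof of
Lemma~\ref{lem:one}, each of these $k=a+b+2=O(1)$ events has probability at
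least $c\mu$ in a round from the appropriate state, for a constant $c>0$.

A round has no flip with probability at least $1-2\mu$. Thus a trial of
$M=\lceil1/\mu\rceil$ rounds finds the optimum with probability at least
\[
\binom Mk(c\mu)^k(1-2\mu)^M=\Omega(1).
\]
A trial has $O(1)$ expected flips, so $\E V^+=O(1)$ at its end. By
\eqref{eq:return}, a trial followed by a return to $H<2C_0$ costs $O(n/\chi)$
expected interactions, given its start. The expected number of trials is
$O(1)$, which proves the bound on $\E T_\eps$. This bound holds from every
state, so the tail bound follows by applying Markov's inequality $r$ times.

\underline{Lower bound}: We may assume $\eps\le\kappa^2/32$, since otherwise
$\ell=O(1)$. Take $h_0=\max\{C_0,2\eps n\}$. By Hoeffding's inequality and
Lemma~\ref{lem:round}, the following holds with probability
$1-e^{-\Omega(n)}$: all initial values of one population have modulus at
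least $\kappa n/2$, and at most $\kappa n/4$ flips occur up to the first
monomorphic state $z_0$. On this event, the target has not yet been hit, and
$H(z_0)\ge\kappa^2n/8\ge2h_0$. By \eqref{eq:size},
$V^-(z_0)\ge\ell-O(1+\gamma\ell^2)$.

Every target pair has $H\le h_0$. So a round that starts with $H\ge2h_0$ and
hits the target has $K\ge H/2$. Replace the end point of such a round by $0$,
and let $N$ be the number of rounds until $H<2h_0$. Then
$T_\eps\ge\lambda N$, and $\E N<\infty$ by part 1. Lemma~\ref{lem:drift} and
additive drift give
\[
\E[N\mid z_0]\ge(1-O(\gamma))\frac n{\mu\rho_\lambda}
\bigl(V^-(z_0)-O(1)\bigr),
\]
which proves part 2.
\end{proof}

Inserting parameters, and using $\rho_\lambda\to\rho$, we obtain the bounds
announced in the introduction.

\begin{corollary}
Let $\kappa,C,\alpha,\beta$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] For $\lambda=\lceil C\ln n\rceil$ and
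$\chi=n^{-1/8}\lambda^{-13}$, we have $\E T_0=O(n^{9/8}\ln^{14}n)$.
\item[(b)] For constant $\eps\in(0,1/2]$, the constants
$\lambda=\lceil C\ln(1/\eps)\rceil$ and $\chi=\eps^{1/4}\lambda^{-13}$ give
$\E T_\eps=O(n)$.
\item[(c)] If $\lambda=\omega(\ln n)$, $0<\chi\le n^{-1/8}\lambda^{-13}$, and
the assumptions of part 2 hold, then
$\E T_0=(1/\rho+o(1))\,n\ln n/\chi$, where $1/\rho=1.255\ldots$.
\end{enumerate}
\end{corollary}

The leading constant in (c) does not depend on $\alpha$ or $\beta$.

\section{Runtime for Large Populations and Constant Mutation Rates}
\label{sec:const}

We now return to the setting of the main result of \cite{lehre}, whose
mutation rates satisfy $\chi<\frac12\ln(42/41)<1/80$. Its target is
one-sided. We keep Lehre's division of the run into two phases, but follow
each population separately instead of counting pairs.

\begin{theorem}\label{thm:const}
Let $\alpha,\beta,\eps\in(0,1)$ and $\chi\in(0,1/80]$ be constants with
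$\alpha-\eps\ge4/5$. Let $2000\ln n\le\lambda\in\poly(n)$, and let the
initial individuals be uniformly random. Let $T=\lambda t$, where $t$ is the
first generation that contains a predator with $u<0$ and a prey with
$-\eps n\le v<0$. Then for some constant $c$,
\[
\Pr\bigl(\lambda n/20\le T\le c\lambda n\bigr)
\ge1-O(ne^{-\lambda/500})-e^{-\Omega(n/\ln n)}=1-O(n^{-3}).
\]
\end{theorem}
\begin{proof}
Let $t_1$ be the first generation in which at least $9/10$ of the predators
are negative. Let $t_2$ be the first generation with a prey of value
$v\ge-\eps n$. By Lemma~\ref{lem:sel}(c), the predators are pushed down with
$s\ge1/2$ before $t_2$. The prey are pushed up with $s\ge3/10$ while at least
$9/10$ of the predators are negative.

A \emph{level} is a set $\{\|x\|\le k\}$ of predators or a set
$\{\|y\|\ge k\}$ of prey. Put $F^*=9/10$ for predators and $F^*=1/2$ for
prey. In a population that is pushed as above, an offspring falls into a
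level of share $F$ with probability at least
\[
(1-\chi)\bigl(F+sF(1-F)\bigr)\ge1.03\min\{F,F^*\}.
\]
If $F\ge F^*$, this probability is at least $F^*+0.033$. We deduce three
facts, each of which holds unless the pushing ends first.
\begin{enumerate}
\item[(i)] A level of share at least $F^*$ keeps such a share in the next
generation, except with probability $e^{-\lambda/500}$. This is Hoeffding's
inequality.
\item[(ii)] A level of share $F>0$ reaches share $F^*$ within $O(1+\ln(1/F))$
generations with probability $\Omega(1)$. Indeed, by a Chernoff bound, a
count $N<F^*\lambda$ grows by a factor of at least $1.01$ with probability at
least $1-e^{-c'N}$, for a constant $c'>0$, and
$\prod_{i\ge0}(1-e^{-c'1.01^i})>0$.
\item[(iii)] Suppose that a level has share at least $F^*$, where
$k\ge\beta n$ for predators and $k\le\alpha n$ for prey. Then the next level
reaches share $F^*$ within $O(1)$ generations with probability $\Omega(1)$.
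Indeed, a constant fraction of the bits are useful, so each offspring falls
into the next level with probability $\Omega(1)$. Now apply (ii) with
$F=\Omega(1)$.
\end{enumerate}
Each population has at most $n$ levels to pass. Combine (i) with a Chernoff
bound for repeated attempts at (iii). For some constant $c_1\in\mathbb N$,
the following then holds except with probability
$O(ne^{-\lambda/500})+e^{-\Omega(n)}$. First, $\min\{t_1,t_2\}\le c_1n$.
Second, if $t_1<t_2$, then $t_2\le2c_1n$, and generation $t_2$ contains
negative predators. Third, no offspring up to generation $2c_1n$ receives
$\eps n$ or more flips. These events give $T\le2c_1\lambda n$, provided that
$t_1<t_2$.

It remains to bound the probability that $t_2\le\min\{t_1,c_1n\}$. Call a
generation before $\min\{t_1,t_2\}$ \emph{exceptional} if it contains a
negative predator. By (ii), time $\min\{t_1,t_2\}$ follows within $O(\ln n)$
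generations of an exceptional one with conditional probability $\Omega(1)$.
So there are more than $n/20$ exceptional generations only with probability
$e^{-\Omega(n/\ln n)}$.

Let $\Psi_t=\sum_{y\in Q_t}(3/2)^{\|y\|-3n/5}$. Then
$\E\Psi_0=\lambda(5/4)^n(3/2)^{-3n/5}\le\lambda$, and
$\Psi_{t_2}\ge(3/2)^{n/5}$. Mutation multiplies the expected term of $y$ by
at most
\[
\exp\Bigl(\chi\Bigl(\frac{n-\|y\|}{2n}-\frac{\|y\|}{3n}\Bigr)\Bigr)
\le e^{\chi/2}.
\]
This factor is at most $1$ if $\|y\|\ge3n/5$, so mutation adds at most $1$ to
each term in expectation. Selection at most doubles $\Psi_t$ in expectation.
If no predator is negative, selection does not increase it in expectation,
by Lemma~\ref{lem:sel}(b) applied to every threshold.

Let $J_t$ count the exceptional generations before $t$. Up to time
$\min\{t_1,t_2,c_1n\}$, the process $2^{-J_t}\Psi_t$ grows by at most
$\lambda$ per generation in expectation. At that time its expectation is
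therefore $O(\lambda n)$. If that time is $t_2$ and $J_{t_2}\le n/20$, the
process is at least $2^{-n/20}(3/2)^{n/5}=e^{\Omega(n)}$. By Markov's
inequality, this has probability $e^{-\Omega(n)}$.

For the lower bound, the same estimates give $\E\Psi_t\le3^t\lambda$ for all
$t$. Since $3^{1/20}<(3/2)^{1/5}$, Markov's inequality and a union bound give
$\Pr(t_2\le n/20)=e^{-\Omega(n)}$. Finally, $T\ge\lambda t_2$.
\end{proof}

\section{Conclusion}

With a small enough mutation rate, circling does not prevent PDCoEA from
solving \textsc{Bilinear}. For $\alpha,\beta$ bounded away from $0$ and $1$,
with $\alpha n$ and $\beta n$ integers, suitable parameters give the exact
optimum in expected time $n^{9/8}\mathrm{polylog}(n)$, and any fixed accuracy
in expected linear time. No archive or diversity mechanism is needed. In the
original setting of \cite{lehre}, the runtime is $\Theta(\lambda n)$ with
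high probability.

We have not optimised the factor $\lambda^{-13}$. The exponent $1/8$ comes
from \eqref{eq:cancel}, and that argument stops at degree four, because the
cyclic sum of $p^3q-pq^3$ does not vanish in general. We do not know whether
larger mutation rates, and constant ones in particular, allow exact
optimisation of all these instances in polynomial time.

\appendix
\section{Technical Results}

\begin{lemma}\label{lem:fix}
Started from $N_0\ge\lambda/2$, the chain \eqref{eq:chain} is absorbed at $0$
with probability at most $2\lambda^2e^{-\lambda/50}$. Moreover,
$\rho_\lambda\to\rho$ as $\lambda\to\infty$.
\end{lemma}
\begin{proof}
By Case 1 of Lemma~\ref{lem:takeover}, the chain is absorbed within
$2\lambda^2$ expected steps. Together with \eqref{eq:major}, this gives the
first claim.

If $N_t\le\lambda/2$, then $N_{t+1}$ has conditional mean at least $3N_t/2$,
so
\[
\E[2^{-N_{t+1}}\mid N_t]\le e^{-3N_t/4}\le2^{-N_t}.
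\]
By optional stopping and the first claim, the extinction probability from any
$N$ is at most $2^{-N}+2\lambda^2e^{-\lambda/50}$. For $N_0=1$ and every $t$,
it follows that
\[
\Pr(N_t=0)\le1-\rho_\lambda\le\E2^{-N_t}+2\lambda^2e^{-\lambda/50}.
\]
For fixed $t$ and $\lambda\to\infty$, the variable $N_t$ converges in
distribution to generation $Y_t$ of a Galton--Watson process with
Poisson$(2)$ offspring. As $t\to\infty$, both $\Pr(Y_t=0)$ and $\E2^{-Y_t}$
tend to the extinction probability $1-\rho$ of that process.
\end{proof}

\end{document}
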